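# BOA: An Instance-Optimal Confirmation Rule and a Spanning-Tree Law for Double-Spending

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coalition of $2f$ out of $n=3f+1$ validators can fork a quorum-based ledger. CoBRA makes such forks repayable by assuming one delay bound $\Delta^*$ for all links and capping the value confirmed per $\Delta^*$. We ask which links have to be fast, and how fast.

We give every link its own delay bound. A protocol must confirm $\rho$ coins per slot, at most $\ell$ slots late, whenever at most $f$ validators are faulty and the network has been stable for $\Gamma$ slots. For deterministic protocols with silent clients and synchronized clocks, facing an attacker with unbounded liquid coins, we characterize the least possible worst-case double-spend exactly. One rule, BOA, attains it for every network and every coalition of at most $2f$ validators, without knowing either.

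When $\Gamma$ is at least the largest delay between honest validators, the optimum is $\rho$ times the largest weight of a *minimum spanning tree* on a family of quorums. For shorter $\Gamma$, with $\ell=0$ and a coalition of size $2f$, we evaluate it up to a constant factor. Resuming service immediately after a disruption can then cost a factor $\Theta(\log n)$, and never more. As an application, if delay bounds are proportional to distance in the plane, slashed stake covers $\Omega(\sqrt n)$ times CoBRA's sustained volume at minimal participation, with one extra slot of latency.

| Work | Timing assumption | Bound on double-spending | Optimality |
|---|---|---|---|
| CoBRA [1] | one bound $\Delta^*$ | $f\times$ volume per $\Delta^*$ | tight for its own rule |
| VIPER [2] | one bound $\Delta^*$ | net volume per $\Delta^*$, per discarded branch | among rules with the same window cap |
| **BOA** | one bound per link | $\rho\,\times$ spanning-tree weight (for large $\Gamma$) | among all deterministic protocols, on every network |

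*Table 1. Bounds on the value that a fork can double-spend.*

## 1. Introduction

Quorum-based State Machine Replication (SMR) protocols are safe while at most $f$ of their $3f+1$ validators misbehave. A larger coalition can show different ledgers to different honest validators and spend the same coins in each. Proof-of-Stake systems respond by confiscating the deposits of equivocating validators. This makes the victims whole only if the fork double-spends no more than those deposits are worth.

CoBRA [1] enforces this condition with a synchrony bound $\Delta^*$. In its worst case, $2f$ validators isolate each of the $f+1$ honest validators for time $\Delta^*$. Every coin is then spent $f+1$ times, so at minimal participation CoBRA confirms only one deposit's worth of recent payments per window.

That attack needs every honest link to be slow at once. Real networks are uneven. Some validators share a building, some share a continent, and a bound that covers the worst pair says little about the others. This suggests a question: *which property of the network determines how much can be double-spent, and can one protocol be optimal on every network?*

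### 1.1 Related Work

**Volume caps and reimbursement.** ZLB [6] sizes deposits by the number of branches that a coalition can create. CoBRA [1] shows that some cap is necessary and reimburses clients who take no part in recovery. VIPER [2] replaces gross volume by net positions, and proves that no rule with the same window cap finalizes more. These analyses multiply a number of branches by a common cap per branch.

**Link-dependent timing.** Granular synchrony [5] labels each link as synchronous, partially synchronous or asynchronous, and characterizes when consensus is solvable. Its protocols do not know the labels. It does not measure the damage when its condition fails.

### 1.2 Our Contributions

Our results concern deterministic protocols with silent clients, synchronized clocks and a static validator set.

**Exact optimum.**

- We define a combinatorial quantity $\Phi$ from the link bounds, the coalition, $\ell$ and $\Gamma$. An attacker with enough liquid coins can make every protocol of rate $\rho$ lose $\rho\Phi$, even a protocol designed for that network and coalition (Theorem 3.1).
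- BOA (*Branch-Optimal Acceptance*) loses at most $\rho\Phi$ (Theorem 4.1).
- If some bound on all honest delays is known, the best rate at which slashed stake repays every victim lies between $(f+1)D/\Phi$ and $2fD/\Phi$, where $D$ is one deposit (Theorem 5.1).

**Evaluation of the optimum.**

- With a long enough grace period $\Gamma$, $\Phi$ is exactly the weight of a minimum spanning tree (Theorem 6.1).
- For $\ell=0$ and a coalition of size $2f$, we determine $\Phi$ up to a constant factor for every $\Gamma$ (Theorem 6.3). On a line of validators with unit spacing, it is $\Theta(n)$ with a long grace period and $\Theta(n\log n)$ with none.

**Higher participation.** Under a uniform bound and with $\Gamma=\Delta^*$, certificates with $i$ extra votes support at least $i+1$ times the sustained volume of CoBRA's strong chain rule, for the same total loss $fD$. This is optimal whenever $i+1$ divides $f+1$ (Theorem 4.2).

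## 2. Preliminaries

### 2.1 Model and Assumptions

**Validators.** There are $n=3f+1$ validators, $f\ge1$, each with $D$ coins locked throughout. A *quorum* is a set of $q=2f+1$ validators. Protocols are deterministic, and their only setup is a public-key infrastructure with ideal signatures.

**Time.** Validators share a clock that advances in ticks. In each tick a validator reads its deliveries and then sends messages, which take at least one tick to arrive. The unit of time is a *slot*, an even number of ticks. Slot $j\ge1$ is the interval $[j,j+1)$.

**Network.** All executions are partially synchronous [9]. A message between honest validators sent at time $s$ arrives by $\max(s,\mathrm{GST})+\Delta$, where GST is unknown and $\Delta<1/4$ is a whole number of ticks.

A *delay profile* is a symmetric function $\delta(u,v)\in\{1,2,\dots\}\cup\{\infty\}$ on pairs of validators. Let $T$ be a coalition with $|T|\le 2f$, and let $H$ be its complement. In a *$(\delta,T)$-execution*, $T$ is Byzantine, $H$ is honest, and every message between $u,v\in H$ takes at most $\delta(u,v)$, even before GST.

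Write $d(u,v)$ for the shortest-path distance under $\delta$ using only validators in $H$. For quorums, set
$$d(Q,Q')=\min\{d(u,v):u\in Q\cap H,\ v\in Q'\cap H\}.$$
This distance is zero exactly when the quorums share an honest member. CoBRA's network is the case $\delta\equiv\Delta^*$.

**Payments.** A payment is signed by its payer, names a slot, consumes one coin, and creates coins of the same total value. A *ledger* is a sequence of payments, each consuming an existing unspent coin. At time $j$ the adversary hands each validator a *batch* of slot-$j$ payments. The attacker may own any number of genesis coins.

A payment is *undisputed* if no other issued payment consumes its coin, and that coin comes from genesis or from an accepted payment of an earlier slot.

**Clients.** Clients are silent, as in [1]. They check a *receipt* with a fixed predicate and do not communicate further. A payment is *accepted* once any party can assemble a receipt for it.

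### 2.2 Definitions and Properties

Fix a rate $\rho>0$, a latency $\ell\ge0$ and a grace period $\Gamma\ge0$, the last two being integers. Put $w=\ell+\Gamma$.

**Definition 1.** A protocol is **$(\rho,\ell,\Gamma)$-fast** if the following holds in every execution with at most $n-q$ Byzantine validators. Suppose that in a slot $j\ge \mathrm{GST}+\Gamma$ all honest validators are handed the same batch, of value at most $\rho$. Then, for each undisputed payment in it, some honest validator holds a receipt before time $j+\ell+1$.

As in [3, 4], liveness is required under partial synchrony alone, whether or not the additional bounds hold.

**Definition 2.** The **loss** at a given time is the least total value of accepted payments that must be removed so that the remaining ones are contained in one ledger. The loss of a protocol on $(\delta,T)$ is the supremum over all times and all $(\delta,T)$-executions.

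### 2.3 Fork Diagrams

We describe forks by rooted trees in which depth stands for the slot number. Write $|x|$ for the depth of a node, and $x\preceq y$ if $x$ is an ancestor of $y$. Every node counts as its own ancestor. For incomparable $x,y$, the *split* $\mathrm{sp}(x,y)$ is the least depth at which their ancestors differ.

**Definition 3.** A **fork diagram** is a finite rooted tree in which some nodes $x$ of depth greater than $\ell$ are *signed* by a quorum $Q_x$. Every ordered pair of incomparable signed nodes must satisfy
$$|y|<\max\{\mathrm{sp}(x,y),\ |x|-w\}+d(Q_x,Q_y).\tag{1}$$
A node is *paid* if it lies exactly $\ell$ levels above a signed node. The *value* of the diagram is the number of paid nodes minus the largest number of paid nodes on one path from the root. We write $\Phi=\Phi(\delta,T,\ell,\Gamma)$ for the supremum of these values.

Informally, $Q_x$ follows its branch from slot $|x|-w$ onward. Condition (1) says that $Q_y$ finishes before news of that branch can reach it.

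## 3. Impossibility Results

Every fork diagram can be carried out against every protocol.

**Theorem 3.1.** *Assume silent clients and no bound on the attacker's liquid coins. For every $\delta$ and $T$, every deterministic $(\rho,\ell,\Gamma)$-fast protocol has loss at least $\rho\Phi$ on $(\delta,T)$.*

The coalition runs a copy of itself along each branch of the diagram. For each signed node, it gives the signing quorum a stable network for just long enough to trigger Definition 1. The difficulty is that these stable periods create shortcuts through which news could travel. Appendix B shows that the shortcuts never carry news of a conflicting branch.

The attack consists of direct transfers from the attacker to distinct payees. Its net and gross volumes coincide, so netting [2] does not avoid it.

## 4. BOA: Finalization Rule

BOA runs one instance per slot of a partially synchronous agreement protocol $\Pi$. Each validator signs and broadcasts its decision, and $q$ matching signatures form a quorum certificate (QC). We need two standard guarantees when at most $f$ validators are Byzantine:

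- At most one batch is certified per slot. It equals the common input if all honest inputs agree.
- Every honest validator holds a QC for slot $j$ by time $\max(j,\mathrm{GST})+\frac12$.

The authenticated protocol of [9] provides both for a long enough slot.

A *chain* is a sequence of batches $(B_1,\dots,B_j)$. Its ledger executes them in order, skipping payments that are invalid or name another slot.

### 4.1 Finality Gadget

A validator is *in step* in slot $j$ if at time $j+\frac12$ it holds QCs for all slots $1,\dots,j$. It follows three rules.

1. **Relay.** On first obtaining a QC for a slot and batch, send it to everyone. Two QCs for different batches of one slot form a *conflict*. On obtaining a conflict, *halt*: keep relaying, but never vote or acknowledge again.
2. **Vote.** At time $j+\frac12$, for $j>\ell$, broadcast a signed vote for the chain $(B_1,\dots,B_j)$ of certified batches. Do so only if in step in every slot from $\max(1,j-w)$ to $j$, and only if $B_{j-\ell}$ has value at most $\rho$.
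3. **Acknowledge.** Any $q$ votes for one chain form a *finality certificate*. On obtaining one, store it and broadcast a signed acknowledgment of the chain.

Any $q$ acknowledgments of $(B_1,\dots,B_j)$ are a receipt for the payments of $B_{j-\ell}$ that execute in this chain. The receipt does not cover other batches.

**Theorem 4.1.** *BOA is $(\rho,\ell,\Gamma)$-fast, and its loss on every $(\delta,T)$ is at most $\rho\Phi$. It therefore has the least loss among all deterministic $(\rho,\ell,\Gamma)$-fast protocols, simultaneously for all $\delta$ and all $|T|\le2f$.*

The in-step condition forces the coalition to show each branch to its voters early. A voter who has seen a branch has already begun to spread the evidence.

**Slow confirmation.** Suppose that a bound $\Delta^*$ on all honest distances is known. Batches that are too large or too late can then be confirmed by waiting, as in [1, 11]. A validator that has held a chain for $2\Delta^*$ without halting casts a separately tagged vote covering the whole chain. These votes are certified and acknowledged in the same way, and they do not increase the loss bound (Lemma 4).

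### 4.2 Extending Finalization with Larger Certificates

Drop the value check from Rule 2. For $0\le i\le f$, let $2f+1+i$ votes form a finality certificate if the covered batch has value at most
$$\rho_i=\frac{i+1}{f-i}\cdot\frac{fD}{\Delta^*}\qquad(\rho_f=\infty).$$

**Theorem 4.2.** *Let $\ell=0$ and $\Gamma=\Delta^*$, and let all honest distances be at most $\Delta^*$. This variant has loss at most $fD$, however the certificate sizes are mixed. For each $i$, it is fast at rate $\rho_i$ against $f-i$ Byzantine validators.*

*Conversely, let $\delta\equiv\Delta^*$, $|T|=2f$ and $i<f$, and suppose that $i+1$ divides $f+1$. Then no deterministic protocol with loss at most $fD$ is fast at a higher rate against $f-i$ Byzantine validators, for $\ell=0$ and any $\Gamma$.*

CoBRA's strong chain rule allows at most $\frac{f}{f-i}D$ per window, while $\rho_i\Delta^*$ is $i+1$ times this amount. CoBRA also has a strongest chain rule that removes the cap for $i>(f+1)/2$. Our variant does not include that rule.

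## 5. BOA: Recovery Mechanism

**Theorem 5.1.** *Suppose that a bound $\Delta^*$ on all honest distances is known, and that $\rho\Phi\le(f+1)D$. In every $(\delta,T)$-execution of BOA with positive loss, an honest validator halts. Within $O(n\Delta^*)$ of the first halt, the honest validators certify a common state in which every accepted payment is executed or reimbursed. No coins are minted, no honest stake is taken, and no client participates.*

*If instead $\rho\Phi>|T|D$, every deterministic $(\rho,\ell,\Gamma)$-fast protocol has a $(\delta,T)$-execution whose loss exceeds the coalition's entire stake.*

Recovery uses known ingredients [1, 3]. Dolev–Strong broadcast [10] takes at most $n$ synchronous rounds and tolerates any number of faults. It gives all honest parties the same output, which is the sender's input if the sender is honest. With relaying, one round takes time $\Delta^*$.

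Divide time into periods of length $n\Delta^*$. In each period, all validators run one broadcast instance per sender. A halted sender submits a conflict and all its stored finality certificates, and other senders submit nothing.

- **Detecting conflicts.** Let $p$ be the first period whose output contains a conflict. All validators halt at its end.
- **Set agreement.** Take the finality certificates in the output of period $p+1$.
- **Execution and reimbursement.** Among their chains and the empty chain, choose one whose ledger omits the least value of covered payments. Choose a conflict from the output and slash the validators who signed both of its QCs. Reimburse the omitted payments from their stake. All ties are broken by a fixed order.
- **New genesis.** As in [1], the resulting state is certified by the conflict and by $f+1$ signatures from validators that it does not implicate.

## 6. Security Guarantees

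It remains to evaluate $\Phi$. We state the results here and prove them in Appendix A.

**Long grace periods.** For a nonempty family $\mathcal S$ of quorums, let $\mathrm{MST}(\mathcal S)$ be the weight of a minimum spanning tree of the complete graph on $\mathcal S$ with edge weights $\max\{d(Q,Q')-\ell,0\}$. Put
$$\Lambda=\max_{\mathcal S}\ \mathrm{MST}(\mathcal S).$$

**Theorem 6.1.** *We always have $\Phi\ge\Lambda$. If every two quorums are within distance $\ell+\Gamma$, then $\Phi=\Lambda$.*

Replacing each quorum by one of its honest members cannot decrease distances. Hence, with edge weights $\max\{d(u,v)-\ell,0\}$,
$$\Lambda\le\max_{\emptyset\ne U\subseteq H}\mathrm{MST}(U).\tag{2}$$
Equality holds when $|T|=2f$, because each $T\cup\{u\}$ is then a quorum.

The optimal attack runs Kruskal's algorithm backwards. It splits the honest validators across the heaviest tree edge first and across lighter edges later, so that all branches end together.

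For example, take $f=3$, $\ell=0$, and honest validators at positions $0,1,10,11$ on a line. The coalition separates the two pairs for nine slots, and also splits each pair in the last of these slots. It gains $11\rho$. Counting branches and multiplying by the diameter gives $33\rho$.

**Corollary 6.2.** *A deterministic $(\rho,\ell,\Gamma)$-fast protocol with zero loss on $(\delta,T)$ exists if and only if every two quorums are within distance $\ell$.*

Indeed, that condition gives $\Phi=\Lambda=0$, and its failure gives $\Lambda>0$. For $\ell=0$ it is ordinary quorum intersection.

**Short grace periods.** If service must resume quickly, the coalition has a further option. It can keep validators uninformed and recruit them later for new branches. Their number at each distance scale then matters.

**Theorem 6.3.** *Let $|T|=2f$ and $\ell=0$, and let $d$ be finite on $H$. Let $M$ be the weight of a minimum spanning tree of $(H,d)$. Let $P(r)$ be the largest number of honest validators at pairwise distance at least $r$. Then, with absolute constants and the sum taken over integers,*
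$$\Phi=\Theta\Big(M+\sum_{r>\Gamma}\big(P(r)-1\big)\Big).$$
*In particular, $M\le\Phi=O(M\log n)$ for every $\Gamma$.*

## 7. Case-Study

The first three examples take $\Gamma=\Delta^*$, a bound on every link.

**Uniform delays.** Let $\delta\equiv\Delta^*$ and $|T|=t$. The largest number of quorums with disjoint honest parts is $m=\lfloor (n-t)/(q-t)\rfloor$. Therefore
$$\Lambda=(m-1)\max\{\Delta^*-\ell,0\}.\tag{3}$$
For $t=2f$ and $\ell=0$, the loss is $f\cdot\rho\Delta^*$. This is CoBRA's bound, and no deterministic protocol improves it on this network.

**Clusters.** Suppose that the validators form $c\ge2$ clusters whose internal links have bounds at most $\ell$. By (2), $\Lambda\le(c-1)\Delta^*$ for every coalition. Slashed stake then covers $(f+1)D/(c-1)$ per window.

**Geography.** Place validator $u$ at $p_u\in[0,1)^2$. Let $\delta(u,v)=1+\lfloor\Delta^*\|p_u-p_v\|_\infty\rfloor$ and $\ell=1$. Any set of at most $n$ points in the unit square has a spanning tree of length $O(\sqrt n)$ [15]. Thus $\Lambda=O(\sqrt n\,\Delta^*)$ for every placement and coalition, and slashed stake covers $\Omega(\sqrt n\,D)$ per window.

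This order is optimal on a grid of spacing $1/\lceil\sqrt n\rceil$ when $|T|=2f$ and $\Delta^*\ge2\lceil\sqrt n\rceil$. There, each of the $f$ edges of a spanning tree of $H$ has weight $\Omega(\Delta^*/\sqrt n)$.

**The cost of immediate resumption.** Number the validators $1,\dots,n$, and let $\delta(u,v)=|u-v|$ and $\ell=0$. For every coalition of size $2f$, we have $f\le M\le3f$ and $\lfloor f/r\rfloor\le P(r)-1\le 3f/r$ for integers $r\ge1$. Theorem 6.3 gives
$$\Phi=\Theta\Big(n+n\log\frac{n}{\Gamma+1}\Big)\qquad(0\le\Gamma<n).$$
The usual requirement of fast service immediately after GST thus costs every deterministic protocol a factor $\Theta(\log n)$ on this network.

## 8. Limitations and Extensions

**Incentives.** We treat the whole coalition as Byzantine and bound its total gain. CoBRA also bounds each rational member's share and rewards participation. We make no such claims, and our liveness requires at most $f$ Byzantine validators.

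**Bursts.** BOA meters value per slot, whereas CoBRA can spend a window's allowance in one block. Our comparisons concern sustained volume.

**Timing.** The exact formulas use synchronized clocks and integer link bounds. Liveness uses a slot long enough for the worst-case latency of $\Pi$. The upper bounds on loss do not depend on that latency.

**Open cases.** With a short grace period and either $\ell>0$ or $|T|<2f$, we have the exact characterization by $\Phi$ but no general closed form. We do not treat randomized protocols or guarantees in expectation.

## 9. Related Work

**Economic safety and recovery.** Budish, Lewis-Pye and Roughgarden [3] implement slashing against coalitions below two thirds, using a third voting stage and a variant of Dolev–Strong. Lewis-Pye and Roughgarden [4] bound the time span of a rollback. STAKESURE [7] sells insurance backed by slashed stake. STAKE [8] assumes that partitions into many parts are improbable, whereas our bounds are worst-case. Our acknowledgment round plays the role of the third stage in [3] and of the augmented certificates in [1].

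**Techniques.** Theorem 3.1 extends the split-brain argument of [9] from two branches to a tree with changing participants. Matching a network-oblivious protocol with lower bounds for tailored protocols follows [5], and Corollary 6.2 is a timed analogue of its solvability condition. The combinatorics of Theorem 6.1 is the classical duality between spanning trees and nested cuts [12]. Theorem 6.3 uses standard net hierarchies [13], and its logarithmic gap resembles that of online Steiner trees [14].

## Appendix A. Analysis

### A.1 Lemmas for Fork Diagrams

**Lemma 1.** *Let $x,y$ be incomparable signed nodes, and put $e=d(Q_x,Q_y)$.*

*(a) We have $\big||x|-|y|\big|<e$. In particular, $Q_x$ and $Q_y$ share no honest member.*

*(b) If $e\le w$, then $|x|,|y|<\mathrm{sp}(x,y)+e$.*

*Proof.* Assume $|y|\ge|x|$. The maximum in (1) is at most $|x|$, which gives (a). If $e\le w$ and the maximum were $|x|-w$, then (1) would give $|y|<|x|$. So the maximum is $\mathrm{sp}(x,y)$, which gives (b). ∎

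**Lemma 2.** *Suppose that a diagram has a signed node and that its quorums are pairwise within distance $w$. Then its value is at most $\mathrm{MST}(\mathcal S)$ for some family $\mathcal S$ of its quorums.*

*Proof.* Let $z_1,\dots,z_m$ be the paid nodes with no paid proper descendant. Let $x_a$ be a signed node $\ell$ levels below $z_a$. The $x_a$ are pairwise incomparable, with $\mathrm{sp}(x_a,x_b)=\mathrm{sp}(z_a,z_b)$. Their quorums are distinct by Lemma 1(a). By Lemma 1(b), for $a\ne b$ the number of ancestors of $z_a$ that are not ancestors of $z_b$ is
$$|x_a|-\ell-\mathrm{sp}(x_a,x_b)+1\le d(Q_{x_a},Q_{x_b})-\ell.\tag{4}$$

Take a minimum spanning tree on these quorums and direct its edges towards index $1$. A paid node $z\not\preceq z_1$ is an ancestor of some $z_c$. The directed path from $c$ to $1$ therefore contains an edge $(a,b)$ with $z\preceq z_a$ and $z\not\preceq z_b$. Charge $z$ to that edge. By (4), no edge is charged more than its weight. All uncharged paid nodes lie on the path to $z_1$. ∎

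### A.2 Lemmas for the Finality Gadget

**Lemma 3.** *Consider any time in a $(\delta,T)$-execution of BOA. Form the tree of all prefixes of chains that have a finality certificate from Rule 2, rooted at the empty chain. Sign each certified chain with $q$ of its voters. The result is a fork diagram.*

*Proof.* Every certificate contains an honest vote, so the tree is finite. Let $x,y$ be incomparable signed chains. Choose honest $u\in Q_x$ and $v\in Q_y$ with $d(u,v)=d(Q_x,Q_y)$. Put $k=\mathrm{sp}(x,y)$ and $i=\max\{k,|x|-w\}$.

Since $u$ voted for $x$, it was in step in slot $i$. It therefore held a QC for slot $k$ by time $i+\frac12$. This QC is for the batch in $x$, as otherwise $u$ would have halted before voting.

By Rule 1, $v$ holds a QC for that batch by time $i+\frac12+d(u,v)$. From then on it cannot vote for $y$. It did vote for $y$ at time $|y|+\frac12$, so $|y|<i+d(u,v)$. ∎

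**Lemma 4.** *If honest distances are at most $\Delta^*$, a chain with an honest slow vote is comparable with every chain that ever receives an honest vote of either kind.*

*Proof.* Suppose that $u$ holds the chain from time $s$ and has not halted at $s+2\Delta^*$. Every honest $v$ holds QCs for its batches by $s+\Delta^*$. If $v$ votes for an incomparable chain, it does so before that time. Its conflicting QC then reaches $u$ by $s+2\Delta^*$, a contradiction. ∎

Consequently, every chain with a finality certificate has a certified extension, possibly itself, whose ledger contains all slowly confirmed payments.

### A.3 Final Theorems

**Proof of Theorem 4.1.** *Liveness.* With at most $f$ Byzantine validators there are no conflicts. Let $j$ be a slot as in Definition 1. Every honest validator is in step in all slots from $\max(1,j-\Gamma)$ to $j+\ell$, and $B_j$ is the common input. All honest validators therefore vote for the same chain at time $j+\ell+\frac12$. They hold $q$ acknowledgments within a further $2\Delta<\frac12$. Undisputed payments of $B_j$ execute in this chain.

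*Loss.* Take the diagram of Lemma 3. Each accepted payment executes in the last batch of a paid node, and that batch has value at most $\rho$. Keep the ledger of a path with the most paid nodes. The accepted payments that it omits have total value at most $\rho\Phi$. Optimality follows from Theorem 3.1. ∎

**Proof of Theorem 4.2.** With at most $f-i$ Byzantine validators, the liveness argument above supplies $2f+1+i$ votes. Lemma 3 still applies, since its proof does not use the value check.

If all signed chains are comparable, the loss is zero. Otherwise, let $k$ be the least split of two signed chains. Signed chains shorter than $k$ are comparable with all signed chains. Any other signed chain $x$ differs, within its first $k$ slots, from one of the two chains attaining $k$. Hence $k\le|x|<k+\Delta^*$ by Lemma 1(b).

Fix $H_0\subseteq H$ of size $f+1$, and let $\mu_x$ be the fraction of $H_0$ that voted for $x$. A certificate of size $2f+1+i$ has $\mu_x\ge(i+1)/(f+1)$. The value $V_x$ of its covered batch therefore satisfies
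$$V_x(1-\mu_x)\le\mu_x\,fD/\Delta^*.$$

Pick $v\in H_0$ uniformly at random. Keep the signed chains that $v$ voted for and those shorter than $k$. They lie on one path. Each honest validator votes at most once per slot, so the expected omitted value is at most
$$\sum_{j=k}^{k+\Delta^*-1}\ \sum_{|x|=j}V_x(1-\mu_x)\le\frac{fD}{\Delta^*}\sum_{j=k}^{k+\Delta^*-1}\ \sum_{|x|=j}\mu_x\le fD.$$
Some choice of $v$ omits at most this much.

For the converse, the proofs of Theorem 3.1, of $\Phi\ge\Lambda$ and of (3) use only $|T|<q\le n$. Apply them with $q=2f+1+i$. Then $m=(f+1)/(i+1)$, and the loss is at least $\rho\Delta^*(f-i)/(i+1)$. This forces $\rho\le\rho_i$. ∎

**Proof of Theorem 5.1.** Positive loss requires honest votes for incomparable chains, so Rule 1 makes the honest validators halt. Period $p$ starts no later than $n\Delta^*$ after the first halt.

Every receipt, even one assembled later, contains an acknowledgment that an honest validator made before halting. That validator stored the finality certificate and submits it in period $p+1$. The common output thus covers every accepted payment.

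By Lemmas 3 and 4, the chosen ledger omits covered payments of value at most $\rho\Phi$. The two QCs of a conflict share at least $f+1$ signers. All of them are Byzantine, since an honest validator signs one decision per slot. Their stake covers $\rho\Phi$.

All honest validators, of whom there are at least $f+1$, sign the same state. Any conflict leaves at most $f-1$ Byzantine validators unimplicated, so no other state can be certified. The converse is Theorem 3.1. ∎

**Proof of Theorem 6.1.** The upper bound is Lemma 2.

For the lower bound, fix $\mathcal S$ and an integer $E\ge1$. For $1\le r\le E$, let $\mathcal C_r$ be the set of components of the graph on $\mathcal S$ formed by the edges of weight less than $r$. Put one node at depth $E+1-r$ for each component in $\mathcal C_r$. Its parent is the component of $\mathcal C_{r+1}$ containing it, or the root if $r=E$. Below each node of depth $E$, append a path of $\ell$ nodes labeled with the same component. Sign every node deeper than $\ell$ with any quorum of its component.

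Two incomparable signed nodes have $\mathrm{sp}(x,y)=E+1-r$ for some $1\le r\le E$. Their quorums lie in different components of $\mathcal C_r$, so $d(Q_x,Q_y)\ge r+\ell$. Hence
$$|y|\le E+\ell<\mathrm{sp}(x,y)+d(Q_x,Q_y),$$
and (1) holds.

The paid nodes are those at depths $1,\dots,E$, so the value is $\sum_{r=1}^E(|\mathcal C_r|-1)$. By Kruskal's algorithm, $|\mathcal C_r|-1$ is the number of edges of weight at least $r$ in a minimum spanning tree. Letting $E$ grow gives $\Phi\ge\mathrm{MST}(\mathcal S)$, also when this weight is infinite. ∎

**Proof of Theorem 6.3.** Put $\Sigma=\sum_{r>\Gamma}(P(r)-1)$. We may replace each $Q_x$ by $T\cup\{u_x\}$ for an honest *witness* $u_x\in Q_x$, since this preserves (1).

Walking around a minimum spanning tree gives a tour of $H$ of length at most $2M$. Restricting the tour to a separated subset shows that, for real $r>0$,
$$rP(r)\le2M\quad\text{whenever }P(r)\ge2.\tag{5}$$
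The tour and the equality case of (2) also give $M\le\Lambda\le2M$. By (5), at most $2M/p$ positive integers $r$ have $P(r)\ge p$, for each $p\ge2$. Summing over $p\le f+1$ gives $\Sigma\le2M\ln(f+1)$. It remains to prove $\Phi=\Theta(M+\Sigma)$.

*Upper bound.* If $\Gamma\ge M$, then $\Phi=\Lambda\le2M$ by Theorem 6.1. Assume $\Gamma<M$ and fix a diagram.

Call a signed node *contested* if it is incomparable with some signed node. The other signed nodes lie on one path, so the value is at most the number of contested nodes. For contested $x$, let $\sigma(x)\ge1$ be the least $d(u_x,u_y)$ over signed $y$ incomparable with $x$. We use the following fact for integers $R\ge1$.

(∗) *Let $Y$ be a set of contested nodes on one path. If $\sigma\le R$ on $Y$ and the witnesses of $Y$ are pairwise within distance $R$, then $|Y|\le4R$.*

To see this, let $x$ be the shallowest node of $Y$, and let $y$ attain $\sigma(x)$. Every node of $Y$ is incomparable with $y$, and its witness is within $2R$ of $u_y$. By Lemma 1(a), its depth differs from $|y|$ by less than $2R$.

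First count the nodes with $\sigma>\Gamma$. For $r=2^k(\Gamma+1)$ with $k\ge0$, consider the class $r\le\sigma<2r$. If it is nonempty, then $P(r/2)\ge2$. A maximal $(r/2)$-separated set partitions $H$ into at most $P(r/2)$ cells of diameter less than $r$. By the definition of $\sigma$, the nodes of the class with witnesses in one cell lie on one path. By (∗), the class has at most $8rP(r/2)$ nodes.

For $k\le1$ this is at most $32M$, by (5). For $k\ge2$ it is at most
$$16r\big(P(r/2)-1\big)\le64\sum_{r/4<r'\le r/2}\big(P(r')-1\big).$$
These ranges are disjoint and lie above $\Gamma$. So at most $64(M+\Sigma)$ nodes have $\sigma>\Gamma$.

Next count the nodes with $\sigma\le\Gamma$, which exist only if $\Gamma\ge1$. Cut the tour into at most $2M/\Gamma+1$ pieces of length at most $\Gamma$. For one piece, keep as signed only those of these nodes whose witnesses lie in it. By Lemma 2, this diagram has value at most the length of the piece. By (∗), it has at most $4\Gamma$ signed nodes on any path. Summing over the pieces gives at most
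$$2M+4\Gamma(2M/\Gamma+1)\le14M$$
nodes. Thus $\Phi\le78(M+\Sigma)$.

*Lower bound.* Put $s_k=4^k(\Gamma+1)$. Let $N_k$ be a maximal $12s_k$-separated subset of $H$, for $0\le k\le K$, where $K$ is large enough that $|N_K|=1$. Form a tree on the pairs $(u,k)$ with $u\in N_k$. The parent of $(v,k-1)$ is $(u,k)$ for a point $u\in N_k$ nearest to $v$. By maximality, $d(u,v)<12s_k$.

We claim that incomparable pairs $(u,k)$ and $(v,k')$ with $k\ge k'$ have $d(u,v)\ge2s_k$. This is immediate for $k=k'$. Otherwise, let $(v',k-1)$ be the ancestor of $(v,k')$ at level $k-1$, and let $(u',k)$ be its parent. Then $u'\ne u$, and $u'$ is at least as close to $v'$ as $u$ is. Therefore
$$d(u,v')\ge\tfrac12d(u,u')\ge6s_k,\qquad d(v,v')\le12\sum_{j<k}s_j\le4s_k,$$
which proves the claim.

Replace each $(u,k)$ by a path of $s_k-s_{k-1}$ nodes signed by $T\cup\{u\}$, where $s_{-1}=0$. Add an unsigned root on top. Levels $0,\dots,k$ together occupy $s_k$ consecutive depths. So incomparable nodes $x,y$ whose higher level is $k$ satisfy
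$$|y|<|x|+s_k\le|x|-\Gamma+2s_k\le|x|-\Gamma+d(u_x,u_y).$$
This gives (1).

Two points at distance at least $24s_k$ have different nearest points in $N_k$, so $|N_k|\ge P(24s_k)$. Hence
$$\Phi\ge\sum_{k=0}^K\tfrac34s_k\big(P(24s_k)-1\big)\ge\tfrac1{96}\sum_{r\ge24(\Gamma+1)}\big(P(r)-1\big).$$
By (5), the remaining terms of $\Sigma$ total at most $46M$. Since $M\le\Lambda\le\Phi$, we obtain $M+\Sigma\le143\Phi$. ∎

## Appendix B. Impossibility Results

**Proof of Theorem 3.1.** Fix a protocol and a diagram. Adding a path of length $w$ above the root preserves (1) and the value. We may therefore assume that $a_x:=|x|-w\ge1$ for every signed $x$.

*Payments.* The *rank* of a paid node is its number of paid ancestors. The attacker owns a genesis coin $c_k$ of value $\rho$ for each rank $k$. The batch of a paid node $z$ of rank $k$ is a single slot-$|z|$ payment of $c_k$ to a payee specific to $z$. All other nodes have empty batches.

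A ledger contains at most one of these payments per rank, and the number of ranks is the largest number of paid nodes on a path. It therefore suffices to construct a $(\delta,T)$-execution in which all these payments are accepted.

*The attack.* For each node $z$, the coalition runs a copy $T_z$ of its members during $[|z|,|z|+1)$. The copy follows the protocol with the batch of $z$ as input. It starts from the final state of its parent's copy, or from the initial state if $z$ is the root. Messages within $T$ take time $\Delta$ along each path. The coalition receives honest messages after one tick, records them, and feeds them to its copies as specified below.

Each signed node $x$ has a *session* $[a_x,|x|+1)$. Its *participants* are the honest members of $Q_x$, together with the members of $Q_x\cap T$ in the copies on the path to $x$. Inputs and deliveries follow three rules.

- **(R1)** At each integer time $i$ in the session, the honest members of $Q_x$ are handed the batch of the depth-$i$ ancestor of $x$. All other honest inputs are empty.
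- **(R2)** A message sent at time $s$ between participants of $x$ is delivered at time $\max(s,a_x)+\Delta$, provided that this is before $|x|+1$ and the recipient does not have it yet.
- **(R3)** A message sent at time $s$ between honest $u$ and $v$ is delivered at time $s+\delta(u,v)$, unless it was delivered earlier.

Nothing else is delivered until all sessions end, at which point GST occurs. By Lemma 1(a), sessions with a common honest member belong to comparable nodes, so (R1) is consistent. By (R3), this is a $(\delta,T)$-execution.

*No session hears of another branch.* Say that a node $z$ *affects* a step if the causal past of that step, including the step itself, contains a step of $T_z$ or an input assigned from $z$ by (R1). Such a step occurs no earlier than time $|z|$. We prove three statements by induction on the time $s$ of the step.

1. A step of a copy $T_y$ is affected only by ancestors of $y$.
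2. If $z$ affects the step of an honest $v$ at time $s$, then there are a signed $x\succeq z$ and an honest $u\in Q_x$ with $s\ge\max(|z|,a_x)+d(u,v)$.
3. If $y$ is signed, $v\in Q_y$ is honest and $s<|y|+1$, then only ancestors of $y$ affect the step of $v$ at time $s$.

Statement 2 implies Statement 3 at the same time $s$. Suppose that some $z\not\preceq y$ affects that step, and take $x$ from Statement 2. Since $|z|\le s<|y|+1$, we have $|z|\le|y|$. So $x$ and $y$ are incomparable, with $\mathrm{sp}(x,y)\le|z|$. By (1) and integrality,
$$s\ge\max\{\mathrm{sp}(x,y),a_x\}+d(Q_x,Q_y)\ge|y|+1,$$
a contradiction.

For the inductive step, consider each way in which $z$ can affect a step at time $s$.

- Steps of $T_z$ itself, earlier steps of the same machine, and messages within $T$ preserve Statements 1 and 2.
- For an input under (R1) in the session of $x$, we have $s=|z|\ge a_x$. Take $u=v$.
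- For a delivery under (R3), apply Statement 2 to the sender and use the triangle inequality.
- For a delivery under (R2) in the session of $y$, Statement 1 or 3 for the sending step gives $z\preceq y$. Also $s\ge\max(|z|,a_y)$. If the recipient $v$ is honest, take $x=y$ and $u=v$. If the recipient is in a copy, that copy belongs to the depth-$\lfloor s\rfloor$ ancestor of $y$, which is a descendant of $z$.

This completes the induction.

*Indistinguishability.* Fix a signed node $y$. Take all steps of its participants before time $|y|+1$, together with their causal past. By Statements 1 and 3, this set contains no step of a copy off the path to $y$. Each validator therefore contributes an initial segment of a single run of the protocol.

These steps begin another execution, in which $Q_y$ is honest and $\mathrm{GST}=a_y$. The other $n-q$ validators are Byzantine: they take their steps from the set and then stop. By (R2), every message within $Q_y$ whose deadline falls before $|y|+1$ arrives on time. Continue the execution with timely deliveries and empty inputs.

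The only payments issued in this execution belong to ancestors of $y$. They consume distinct genesis coins, so they are undisputed. In slot $j=|y|-\ell=\mathrm{GST}+\Gamma$, every member of $Q_y$ is handed the batch of the paid node $\ell$ levels above $y$. By Definition 1, some member holds a receipt for its payment before time $|y|+1$.

That member has the same state in the attack, where it is either honest or a copy run by the coalition. The payment is therefore accepted in the attack. Since $y$ was arbitrary, the payment of every paid node is accepted, and the loss is at least $\rho$ times the value of the diagram. Taking the supremum over diagrams completes the proof. ∎
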